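# Exact asymptotics of residual-based kernel density estimators in nonlinear autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the supremum distance between the kernel density estimator computed from the residuals of a parametric autoregression and the one computed from the innovations. We assume a Lipschitz kernel, a bounded innovation density and a square-summable Lipschitz condition on the autoregression function at the scale of the parameter estimator. Mixing is not assumed. For bandwidths $h\in[n^{-1},1]$, the difference minus an explicit drift is $O_p\{\rho_n+\log n/(nh)\}$, where $\rho_n=(\log n)^{1/2}\min\{(nh)^{-1/2},n^{-1}h^{-3/2}\}$. If the density is uniformly continuous and $h=n^{-\gamma+o(1)}$ with $0<\gamma\le1/2$, we obtain the leading term, including its constant. For $\gamma>1/2$ and $nh/\log n\to\infty$, the constant depends on the parameter estimator, and we find its extreme values in smooth, nondegenerate, stationary ergodic models. For smooth stationary ergodic models we also give limit distributions and necessary and sufficient conditions on polynomially decreasing bandwidths for the equivalence of the two estimators.

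Key words: density estimation; law of the logarithm; martingale; nonlinear autoregressive model; residuals.
AMS subject classifications: 62G07, 62M10.

## 1 Introduction

This paper concerns the error made by substituting residuals for innovations in a kernel density estimator. We observe $X_{1-p},\dots,X_n$ from the model

$$X_t=m(\mathbf X_{t-1};\theta)+e_t,\qquad \mathbf X_{t-1}=(X_{t-1},\dots,X_{t-p}),\quad t\ge1. \tag{1.1}$$

Here $m$ is a known Borel function and $\theta\in\Theta\subset\mathbb R^q$ is unknown. The $e_t$ are iid with density $f$, and $e_t$ is independent of $\mathcal F_{t-1}=\sigma(X_k:k\le t-1)$. Given an estimator $\hat\theta$, put $\hat e_t=X_t-m(\mathbf X_{t-1};\hat\theta)$. For a kernel $K$ and a bandwidth $h=h_n$, the oracle and residual-based estimators of $f$ are

$$f_n(u)=\frac1{nh}\sum_{t=1}^nK\Big(\frac{e_t-u}h\Big),\qquad \hat f_n(u)=\frac1{nh}\sum_{t=1}^nK\Big(\frac{\hat e_t-u}h\Big).$$

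The uniform behavior of $f_n$ is known with exact constants (Stute, 1982; Giné & Guillou, 2002). How much of this knowledge passes to $\hat f_n$ depends on the size of $\|\hat f_n-f_n\|_\infty$.

Liebscher (1999) showed that the difference is almost surely $o\{(nh)^{-1/2}\}$ on compact sets when $h$ is at least of order $n^{-1/5}$. Müller et al. (2005) obtained expansions in weighted $L_1$ norms, and Schick & Wefelmeyer (2007) obtained $L_2$ rates for linear processes. Cheng (2005, 2010) carried the limit theorem of Bickel & Rosenblatt (1973) over to residuals. Hilgert & Portier (2009) treated a recursive estimator in nonparametric autoregression. The work closest to ours is Kato (2009). For stationary, geometrically $\beta$-mixing processes, a $\sqrt n$-consistent $\hat\theta$ and a $\lambda$-Hölder density, his main theorem gives

$$\|\hat f_n-f_n\|_\infty=o_p(r_n^{-1})+O_p(n^{-1/2}h^{\lambda-1}\wedge1)\quad\text{if}\quad h\to0,\ r_n\to\infty,\ \frac{n^{3/2}h^2}{r_n^2\log n}\to\infty. \tag{1.2}$$

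Thus the stochastic part of the difference is at most of order $n^{-3/4}h^{-1}(\log n)^{1/2}$. We know of no earlier lower bound or exact constant for this distance.

Our aim is to find the true size of the stochastic part. We replace the order in (1.2) by $\rho_n+\log n/(nh)$, where

$$\rho_n=\sqrt{\frac{\log n}{nh}}\,\Big(1\wedge\frac1{\sqrt n\,h}\Big).$$

For $h=n^{-1/5}$ the power of $n$ improves from $-11/20$ to $-7/10$. Neither mixing nor stationarity is needed. When $f$ is uniformly continuous and $h=n^{-\gamma+o(1)}$ with $0<\gamma\le1/2$, we prove matching upper and lower bounds, constant included, for every estimator that converges at the natural rate (Theorem 2.1). The value $\gamma=1/2$ is a true threshold. Beyond it, in smooth nondegenerate stationary ergodic models, asymptotically equivalent estimators of $\theta$ can produce different constants, and we determine the smallest and the largest (Theorem 2.2). All results are in probability. For bandwidths that decrease more slowly than every power of $n$ we prove only the upper bound.

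The proofs use martingales in place of blocking. This is customary for residual empirical processes (Koul, 1996; Lee & Wei, 1999), and our upper bounds rest on Freedman's (1975) inequality. The main difficulty is the lower bound. Since $\hat\theta$ depends on the whole sample, the bound must hold simultaneously for all nearby parameter values. Lemma 4.3 achieves this through a lower bound for the maximum of many martingales whose failure probability is smaller than every power of $n$. For Theorem 2.2 we adapt the truncated second moment method, familiar from signal detection (Ingster, 1997) and from the generalized random energy model (Derrida, 1985; Kistler, 2015).

Section 2 states the results and their applications, Section 3 treats examples, and Section 4 contains the proofs.

Vectors are row vectors, $\|\cdot\|_2$ is the norm of $L_2(\mathbb R)$, and $a\wedge b=\min\{a,b\}$. We write $\mathrm E_{t-1}$ and $\mathrm{Var}_{t-1}$ for conditional moments given $\mathcal F_{t-1}$, and $\langle S\rangle$ for the predictable quadratic variation of a martingale $S$. "With high probability" means with probability tending to one.

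## 2 Main results

### 2.1 Convergence rate

The true parameter is fixed. We use the following conditions.

**(C1)** There are nonrandom invertible matrices $B_n$ such that $\hat s:=(\hat\theta-\theta)B_n^{-1}=O_p(1)$. For each $l>0$ and all large $n$, the functions
$$\Delta_t(s)=m(\mathbf X_{t-1};\theta+sB_n)-m(\mathbf X_{t-1};\theta)$$
are defined for $\|s\|\le l$ and satisfy there $|\Delta_t(s)-\Delta_t(s')|\le M_{nt}\|s-s'\|$. The variables $M_{nt}$, which may depend on $l$, are $\mathcal F_{t-1}$-measurable, and $\sum_{t=1}^nM_{nt}^2=O_p(1)$.

**(C2)** The density $f$ is bounded, $K$ is a Lipschitz probability density with $\int|vK'(v)|dv<\infty$, and $n^{-1}\le h\le1$.

**(C3)** The density $f$ is uniformly continuous, $nh/\log n\to\infty$, and $h=n^{-\gamma+o(1)}$ for some $\gamma\in(0,1]$.

The kernel condition is the one used by Kato (2009). In the standard case $B_n$ is $n^{-1/2}$ times the identity and $M_{nt}=n^{-1/2}M(\mathbf X_{t-1})$, where $M(\mathbf x)$ is a local Lipschitz constant of $m(\mathbf x;\cdot)$ with a finite second moment. Other choices cover nonstationary processes; see Example 3.2.

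**Remark 2.1.** Condition (A3) of Kato (2009) compares a parameter value only with $\theta$. Step 2 of his proof compares two arbitrary nearby values, as (C1) does, and (1.2) is false without some such condition. To see this, take $\theta=0$, Gaussian innovations and $m(x;\vartheta)=\vartheta\sin\{x\tan(1/\vartheta)\}$, set to zero where undefined. By Kronecker's theorem, for large $n$ one can choose $\hat\theta\in[n^{-1/2},2n^{-1/2}]$ so that $(e_t-\hat e_t)\operatorname{sign}(e_t)\in[n^{-1/2}/2,2n^{-1/2}]$ for all $t$. With the triangular kernel and $h=n^{-1/5}$, the difference $\hat f_n(0)-f_n(0)$ is then of order $n^{-3/10}$. We read (1.2) with the two-point condition.

Put $\hat\Delta_t=\Delta_t(\hat s)=e_t-\hat e_t$, $\bar\Delta_n=n^{-1}\sum_t\hat\Delta_t$ and $\bar f_n(u)=\mathrm E[f_n(u)]$. We split the difference into a drift and a stochastic part:

$$\hat f_n-f_n=D_n+R_n,\qquad D_n(u)=\frac1n\sum_{t=1}^n\{\bar f_n(u+\hat\Delta_t)-\bar f_n(u)\}.$$

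For $G\in L_2(\mathbb R)$ let $\Psi_G(a)=\int\{G(v-a)-G(v)\}^2dv$. For an interval $I$ let $f_I=\sup_If$. Define

$$V_n=\frac1n\sum_{t=1}^n\Psi_K(\hat\Delta_t/h),\qquad \sigma_n(I)=\sqrt{\frac{2f_IV_n\log n}{nh}},\qquad \kappa=q\max\{\gamma-1/2,0\}.$$

**Theorem 2.1.** *Assume (C1) and (C2).*

*(i) We have $\|R_n\|_\infty=O_p\{\rho_n+\log n/(nh)\}$. If $f$ is $\lambda$-Hölder with $0<\lambda\le1$, then $\|D_n\|_\infty=O_p(n^{-1/2}h^{\lambda-1}\wedge n^{-\lambda/2})$. If $\lambda=1$, then also $\|D_n-\bar\Delta_n\bar f_n'\|_\infty=O_p\{(nh)^{-1}\}$.*

*(ii) Assume also (C3). For every nondegenerate interval $I\subset\mathbb R$, bounded or not, and either choice of sign,*

$$\sqrt\gamma\,\sigma_n(I)-o_p(\rho_n)\le\sup_{u\in I}\{\pm R_n(u)\}\le\sqrt{\gamma+\kappa}\,\sigma_n(I)+o_p(\rho_n). \tag{2.1}$$

*In particular, if $\gamma\le1/2$, then*

$$\|R_n\|_\infty=\sqrt{\frac{2\|f\|_\infty V_n\log h^{-1}}{nh}}+o_p(\rho_n). \tag{2.2}$$

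*(iii) Assume (C3), and let $\hat\theta$ take values in a lattice $\{\delta_nkB_n:k\in\mathbb Z^q\}$ with nonrandom $\delta_n=n^{-o(1)}$. Then $\kappa$ may be replaced by $0$ in (2.1), so (2.2) holds for every $\gamma\in(0,1]$.*

Part (i) implies (1.2). Indeed, the ratio of $\rho_n$ to $n^{-3/4}h^{-1}(\log n)^{1/2}$ is $(nh^2)^{1/4}\wedge(nh^2)^{-1/4}$, and $\log n/(nh)$ is of smaller order than $n^{-3/4}h^{-1}(\log n)^{1/2}$. The gain comes from the variance: Kato's proof bounds $\Psi_K(a)$ by a multiple of $|a|$, whereas its true order is $a^2\wedge1$. Rounding the estimator, as in part (iii), is Le Cam's discretization device.

The constants have a simple interpretation. There are about $n^\gamma$ essentially different locations $u$. An estimator can choose among about $n^\kappa$ parameter values whose residuals differ by more than $h$. The next theorem shows that it can exploit this choice. It uses two further conditions, in which $\dot m$ denotes the gradient in the parameter.

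**(S)** The process $\{X_t\}$ is stationary and ergodic. On a ball in $\Theta$ centered at $\theta$, the map $m(\mathbf x;\cdot)$ is continuously differentiable and $\|\dot m(\mathbf x;\cdot)\|\le M(\mathbf x)$, where $\mathrm E[M^2(\mathbf X_0)]<\infty$. Moreover $\sqrt n(\hat\theta-\theta)\xrightarrow dZ$ for some random vector $Z$.

**(N)** The law of $\dot m(\mathbf X_0;\theta)$ gives probability zero to every affine hyperplane of $\mathbb R^q$.

Condition (S) implies (C1) with $\hat s=\sqrt n(\hat\theta-\theta)$. Under (S) we write $\dot m_t=\dot m(\mathbf X_{t-1};\theta)$, $\mu=\mathrm E[\dot m_1]$ and $\Sigma=\mathrm E[\dot m_1^\top\dot m_1]$.

**Theorem 2.2.** *Assume (C1)–(C3) with $\gamma>1/2$. Put*

$$a_n=\|K\|_2\sqrt{\frac{2\|f\|_\infty\log n}{nh}},\qquad c^*=\begin{cases}\sqrt{2(\gamma+\kappa)},&\kappa\le\gamma,\\ \sqrt\gamma+\sqrt\kappa,&\kappa>\gamma.\end{cases}$$

*(i) We have $\|R_n\|_\infty/a_n\le c^*+o_p(1)$.*

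*(ii) If (S) and (N) hold and $Z\ne0$ a.s., then $\|R_n\|_\infty/a_n\ge\sqrt{2\gamma}-o_p(1)$. Moreover, there are two estimators of the form $\hat\theta+o_p(n^{-1/2})$ for which $\|R_n\|_\infty/a_n$ converges in probability to $\sqrt{2\gamma}$ and to $c^*$, respectively.*

Since $c^*>\sqrt{2\gamma}$, no assumption on the first-order behavior of $\hat\theta$, such as asymptotic linearity or efficiency, can extend (2.2) to $\gamma>1/2$. The estimator attaining $c^*$ is built for the given $(\theta,f)$ and serves only as a counterexample. For $q\ge3$ the formula for $c^*$ changes at $\gamma=q/(2q-2)$. This is the transition of a two-level generalized random energy model.

Combining the drift with the stochastic part gives the size of the distance itself.

**Corollary 2.1.** *Assume (C1)–(C3) with $\gamma\le1/2$, and let $f$ have a continuous derivative that vanishes at infinity. Then*

$$\|\hat f_n-f_n\|_\infty=\sup_u\Big\{|\bar\Delta_nf'(u)|+\sqrt{\frac{2f(u)V_n\log h^{-1}}{nh}}\Big\}+o_p(\rho_n+n^{-1/2}). \tag{2.3}$$

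*Suppose further that (S) holds and $nh^2\to\infty$, and put $\varsigma=\|K'\|_2(Z\Sigma Z^\top)^{1/2}$.*

*(a) If $nh^3/\log n\to0$, then*
$$\frac{nh^{3/2}}{\sqrt{2\log h^{-1}}}\,\|\hat f_n-f_n\|_\infty\xrightarrow d\|f\|_\infty^{1/2}\varsigma .$$

*(b) If $nh^3/\log n\to c\in(0,\infty]$, then*
$$\sqrt n\,\|\hat f_n-f_n\|_\infty\xrightarrow d\sup_u\Big\{|f'(u)\mu Z^\top|+\varsigma\sqrt{2f(u)/(3c)}\Big\}.$$

### 2.2 Applications

The lower bound turns sufficient bandwidth conditions into necessary and sufficient ones.

**Proposition 2.1.** *Assume (C2), (C3) and (S), with $Z\Sigma Z^\top>0$ a.s. Then $\|R_n\|_\infty/\rho_n$ is bounded away from $0$ and $\infty$ in probability. If $f$ is Lipschitz, the following statements hold.*

*(a) For $0<r_n=o(\sqrt n)$, we have $\|\hat f_n-f_n\|_\infty=o_p(r_n^{-1})$ if and only if $r_n\rho_n\to0$.*

*(b) If $f'$ is continuous and vanishes at infinity, then*
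$$\|\hat f_n-f_n-f'\mu(\hat\theta-\theta)^\top\|_\infty=o_p(n^{-1/2})$$
*if and only if $nh^3/\log n\to\infty$.*

The table compares these conditions with those that follow from Kato (2009). Each entry is the quantity that has to tend to infinity.

| Accuracy required | Kato (2009), sufficient | Necessary and sufficient |
|---|---|---|
| $o_p\{(\log n/(nh))^{1/2}\}$, scale of uniform consistency | $nh^2$ | $nh^2$ |
| $o_p\{(nh)^{-1/2}\}$, scale of asymptotic normality | $nh^2/(\log n)^2$ | $nh^2/\log n$ |
| $o_p\{(nh\log n)^{-1/2}\}$, Bickel–Rosenblatt scale | $nh^2/(\log n)^4$ | $nh^2/(\log n)^2$ |
| expansion in (b) | $nh^4/(\log n)^2$ | $nh^3/\log n$ |

The law of the logarithm for $\hat f_n$ can hold even when $\hat f_n$ and $f_n$ are not equivalent. Let

$$L_n=\sqrt{\frac{nh}{2\log h^{-1}}}\;\frac{\|\hat f_n-\bar f_n\|_\infty}{\|K\|_2\|f\|_\infty^{1/2}}.$$

**Proposition 2.2.** *Assume (C1)–(C3), and let $f$ be $\lambda$-Hölder with $\lambda\ge1/2$. Then*
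$$1-o_p(1)\le L_n\le\sqrt{1+\kappa/\gamma}+o_p(1).$$
*We have $L_n\xrightarrow p1$ if $\gamma\le1/2$, and for every $\gamma$ if $\hat\theta$ is as in Theorem 2.1(iii). If $\gamma>1/2$ and (S) and (N) hold, then $L_n\xrightarrow p\sqrt{1+\kappa/\gamma}$ for some estimator of the form $\hat\theta+o_p(n^{-1/2})$.*

## 3 Examples

Throughout this section we assume (C2) and (C3). In the first two examples $f$ is Lipschitz with mean zero and finite variance $\sigma^2$, and $\hat\theta$ is the least squares estimator.

**Example 3.1 (Linear AR model).** Let $X_t=\theta\mathbf X_{t-1}^\top+e_t$ be causal and stationary. Then (S) holds with $Z\sim N(0,\sigma^2\Sigma^{-1})$ (Brockwell & Davis, 1991, Chapter 8), and (N) holds because $\mathbf X_0$ has a density. Since $\bar\Delta_n=O_p(n^{-1})$, Theorem 2.1(i) gives $\|D_n\|_\infty=O_p\{(nh)^{-1}\}=o_p(\rho_n)$. If $nh^2\to\infty$, then (2.2) and (4.12) below yield

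$$\frac{nh^{3/2}}{\sqrt{2\log h^{-1}}}\,\|\hat f_n-f_n\|_\infty\xrightarrow d\sigma\|K'\|_2\|f\|_\infty^{1/2}\sqrt{\chi^2_p}. \tag{3.1}$$

For $h=n^{-1/5}$ the distance has exact order $n^{-7/10}(\log n)^{1/2}$, while (1.2) gives $O_p(n^{-1/2})$.

**Example 3.2 (Unit root).** Let $X_t=\theta X_{t-1}+e_t$ with $\theta=1$ and $X_0=0$. Condition (C1) holds with $B_n=n^{-1}$ and $M_{nt}=|X_{t-1}|/n$. Here $\max_t|\hat\Delta_t|=O_p(n^{-1/2})$. Hence, if $nh^2\to\infty$, then $nh^2V_n=\|K'\|_2^2\sum_t\hat\Delta_t^2+o_p(1)$, and

$$\sum_t\hat\Delta_t^2=\frac{(\sum_tX_{t-1}e_t)^2}{\sum_tX_{t-1}^2}.$$

If also $nh^3/\log n\to0$, the drift is negligible. Then (3.1) holds with $\sqrt{\chi_p^2}$ replaced by the absolute Dickey–Fuller variable $|\int_0^1W\,dW|/(\int_0^1W^2)^{1/2}$, where $W$ is a standard Brownian motion.

**Example 3.3 (TAR, EXPAR and ARCH models).** Let $\theta$ be an interior point of $\Theta$ and let $\hat\theta$ be $\sqrt n$-consistent. Consider the first-order threshold model with known threshold, or the exponential model $m(x;\vartheta)=(\vartheta_1+\vartheta_2e^{-\vartheta_3x^2})x$ with $\theta_3>0$. In both, $\|\dot m(x;\vartheta)\|\le C|x|$ near $\theta$, so (C1) holds as soon as $\sum_tX_{t-1}^2=O_p(n)$. For the log squared ARCH model $m(\mathbf x;\vartheta)=\log(\vartheta_0+\sum_j\vartheta_je^{x_j})$ with positive coefficients, $\dot m$ is bounded near $\theta$, and (C1) needs nothing further.

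## 4 Proofs

### 4.1 Proof of Theorem 2.1

We first localize. Choose $l$ and then $L$ so that $\|\hat s\|\le l$ and $\sum_tM_{nt}^2\le L^2$, except on an event of arbitrarily small probability. Multiply $\Delta_t$ and $M_{nt}$ by the $\mathcal F_{t-1}$-measurable indicator of $\{\sum_{i\le t}M_{ni}^2\le L^2\}$. This changes nothing outside that event. We may therefore assume that

$$\sum_tM_{nt}^2\le L^2\quad\text{everywhere}, \tag{4.1}$$

and prove bounds that are uniform over $\mathbb S=\{s:\|s\|\le l\}$. The letter $C$ denotes nonrandom constants that do not depend on $n$, nor on the parameter $\epsilon$ introduced below. Put

$$\nu_n=n\wedge h^{-2},\qquad \tau_n=nh\rho_n=(h\nu_n\log n)^{1/2}.$$

Under (C3) we have $h\nu_n/\log n\to\infty$, and hence $\log n=o(\tau_n)$.

Call a function $G$ *admissible* if it is Lipschitz, $G'\in L_2$, and $(1+|v|)G(v)$ is bounded. By (C2), $K$ is admissible. Write $\|G\|_H^2=\|G\|_2^2+\|G'\|_2^2$. For $z=(u,s)\in\mathbb R\times\mathbb S$ define

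$$k_t(z)=G\Big(\frac{e_t-u-\Delta_t(s)}h\Big),\qquad S_G(z)=\sum_t\{k_t(z)-\mathrm E_{t-1}k_t(z)\},$$

$$g_t(u,s)=k_t(u,s)-k_t(u,0),\qquad T_G(u,s)=S_G(u,s)-S_G(u,0),\qquad W_G(s)=\sum_t\Psi_G(\Delta_t(s)/h).$$

Then $nhR_n(u)=T_K(u,\hat s)$ and $nV_n=W_K(\hat s)$. Since $\Psi_G(a)\le4\|G\|_H^2(a^2\wedge1)$, (4.1) gives

$$W_G(s)\le C\|G\|_H^2\nu_n,\qquad \sum_t\mathrm E_{t-1}g_t^2(u,s)\le h\|f\|_\infty W_G(s), \tag{4.2}$$

with $C$ independent of $G$.

**Lemma 4.1** (Freedman, 1975, Theorem 1.6). *If a martingale $S$ starts at zero and its increments are bounded in absolute value by $b$, then for $x,v>0$,*

$$\mathrm P(|S_t|\ge x\text{ and }\langle S\rangle_t\le v\text{ for some }t)\le2\exp\{-x^2/(2v+2bx)\}.$$

The next lemma makes this inequality uniform on the whole line, with no moment condition on $f$.

**Lemma 4.2.** *Let $G$ be admissible. With high probability, for all $z_1,\dots,z_4\in\mathbb R\times\mathbb S$ and $c_1,\dots,c_4\in\{-1,0,1\}$,*

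$$\Big|\sum_ic_iS_G(z_i)\Big|\le C_q\sqrt{Q\log n}+C_G\log n,\qquad Q=\sum_t\mathrm E_{t-1}\Big\{\sum_ic_ik_t(z_i)\Big\}^2.$$

*The constant $C_q$ depends only on $q$.*

*Proof.* For $j\in\mathbb Z$ let $J_j=[jn,(j+1)n)$, $J_j^+=J_{j-1}\cup J_j\cup J_{j+1}$ and $p_j=\mathrm P(e_1\in J_j^+)$. Call $j$ light if $p_j<n^{-3}$. As $\sum_jp_j=3$, at most $3n^3$ indices are not light. The probability that some light $J_j^+$ contains two of $e_1,\dots,e_n$ is at most $n^2\sum_{j\text{ light}}p_j^2\le3/n$. We discard this event.

Let $u\in J_j$ with $j$ light. Since $|\Delta_t(s)|\le lL$, for large $n$ we have $|k_t(z)|\le C/n$ unless $e_t\in J_j^+$. For such $z$ put $\pi z=\partial$, where $\partial$ is an extra point with $k_t(\partial)=0$.

On the other intervals use a grid of mesh $n^{-2}$ in $u$ and an $n^{-2}$-net of $\mathbb S$, and let $\pi z$ be a nearest grid point. There $|k_t(z)-k_t(\pi z)|\le C/n$, because $h\ge1/n$. In both cases

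$$\sum_t|k_t(z)-k_t(\pi z)|\le C,\qquad \sum_t\mathrm E_{t-1}|k_t(z)-k_t(\pi z)|\le C.$$

As $G$ is bounded, replacing each $z_i$ by $\pi z_i$ changes $\sum_ic_iS_G(z_i)$ and $Q^{1/2}$ by at most a constant.

The range of $\pi$ is nonrandom and, for large $n$, has at most $n^{2q+7}$ points. Put $b=8\|G\|_\infty$ and $y=(8q+29)\log n$. Apply Lemma 4.1 with $v=2^kb^2$, $0\le k\le1+\log_2n$, and $x=2\sqrt{vy}+4by$. Each probability is at most $2e^{-y}$, so the sum over all $k$, coefficients and quadruples tends to zero. One of these values of $v$ satisfies $Q\le v\le\max\{b^2,2Q\}$, and the claim follows. ∎

Together with (4.2), the lemma shows that with high probability

$$\sup_{u,s}|T_G(u,s)|\le C\|G\|_H\tau_n+C_G\log n, \tag{4.3}$$

where $C$ is independent of $G$.

We next prove the lower bound for maxima of martingales.

**Lemma 4.3.** *Fix $b>0$ and $0<\eta<1/10$. Let $N\to\infty$ and $v$ be nonrandom sequences with $v/\log N\to\infty$. Let $g_{tj}$, $t\le n$, $j\le N$, be $\mathcal F_t$-measurable with $|g_{tj}|\le b$, and suppose that for each $t$ at most two of them are nonzero. Put $S_{tj}=\sum_{i\le t}(g_{ij}-\mathrm E_{i-1}g_{ij})$. Then the event*

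$$\sum_t\max_j\mathrm E_{t-1}g_{tj}^2\le v,\qquad\min_j\langle S_j\rangle_n\ge(1-\eta)v,\qquad\max_jS_{nj}\le(1-6\eta)\sqrt{2v\log N} \tag{4.4}$$

*has probability at most $6\exp(-N^{\eta/2})$ for $n\ge n_0$. The number $n_0$ depends only on $b$, $\eta$ and the two sequences.*

*Proof.* Set all $g_{tj}$ to zero from the first $t$ at which the partial sum of the first series in (4.4) exceeds $v$. This operation is predictable and changes nothing on the event (4.4). So we may assume that the first inequality always holds.

Define $\zeta>0$ by $\zeta^2v=2(1-4\eta)\log N$, and note that $\zeta\to0$. For $c\in\{1-\eta,1,1+\eta\}$ consider the martingales

$$Z^c_{tj}=\prod_{i\le t}\frac{e^{c\zeta g_{ij}}}{\mathrm E_{i-1}e^{c\zeta g_{ij}}}.$$

Put $\Gamma_{tj}=\zeta^2\langle S_j\rangle_t/2\le(1-4\eta)\log N$ and $Y_{tj}=\zeta S_{tj}-\Gamma_{tj}$. Expanding the conditional cumulant generating functions gives, with a uniform nonrandom bound on the remainder,

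$$\log Z_{tj}^c=cY_{tj}+c(1-c)\Gamma_{tj}+o(\log N). \tag{4.5}$$

Stop the three martingales with index $j$ at the first time at which $Y_{tj}>(1-2\eta)\log N$. Upward jumps of $Y_{tj}$ are at most $2b\zeta$. Hence (4.5) shows that, for large $n$, the stopped martingales never exceed $N^{1-\eta}$. Let $\bar Z_t^c$ be their average over $j$, so that $\bar Z_0^c=1$.

The $t$-th increment of $\bar Z^c$ has the form $N^{-1}\sum_jw_j(\xi_j-\mathrm E_{t-1}\xi_j)$. The weights $w_j$ are $\mathcal F_{t-1}$-measurable, with $0\le w_j\le N^{1-\eta}$ and $\sum_jw_j\le N\bar Z^c_{t-1}$, and

$$\xi_j=\frac{e^{c\zeta g_{tj}}-1}{\mathrm E_{t-1}e^{c\zeta g_{tj}}},\qquad|\xi_j|\le2\zeta|g_{tj}|.$$

At most two of the $\xi_j$ are nonzero. So for large $n$ the increment is bounded by $N^{-\eta}$, and its conditional variance is at most

$$2N^{-2}\sum_jw_j^2\,\mathrm E_{t-1}\xi_j^2\le8\zeta^2N^{-\eta}\bar Z^c_{t-1}\max_j\mathrm E_{t-1}g_{tj}^2.$$

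Up to the first exit of $\bar Z^c$ from $[1/2,3/2]$, these variances sum to at most $24N^{-\eta}\log N$. By Lemma 4.1, all three final averages lie in $[1/2,3/2]$, except with probability at most $6\exp(-N^{\eta/2})$.

Now suppose that (4.4) occurs. If index $j$ has been stopped, then at its stopping time

$$\log Z^{1+\eta}-\log Z^1=\eta\{Y-(1+\eta)\Gamma\}+o(\log N)\ge\{\eta^2+o(1)\}\log N.$$

If it has not been stopped, then $S_{nj}\le(1-2\eta)\zeta v$ and $\Gamma_{nj}\ge(1-\eta)\zeta^2v/2$. Hence at time $n$

$$\log Z^1-\log Z^{1-\eta}=\eta\{\zeta S-(2-\eta)\Gamma\}+o(\log N)\le-\eta^2\zeta^2v/2+o(\log N).$$

For large $n$ it follows that $\bar Z_n^1\le(\bar Z_n^{1-\eta}+\bar Z_n^{1+\eta})/8$. This is impossible when all three averages lie in $[1/2,3/2]$. ∎

**Proposition 4.1.** *Assume (C3), and let $G\ge0$ be smooth, nonzero and supported in $[-A,A]$. For each $\epsilon\in(0,1/10)$, with high probability, for all $s\in\mathbb S$,*

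$$\sqrt{2\gamma f_IhW_G(s)\log n}-C\epsilon\tau_n\le\sup_{u\in I}\{\pm T_G(u,s)\}\le\sqrt{2(\gamma+\kappa)f_IhW_G(s)\log n}+C\epsilon\tau_n.$$

*If $s$ is restricted to a nonrandom set of $n^{o(1)}$ points, $\kappa$ may be replaced by $0$.*

*Proof.* We omit the subscript $G$ and proceed in three steps.

*Step 1. (Variances and discretization)* Let $\omega$ be the modulus of continuity of $f$. We have

$$\mathrm E_{t-1}g_t^2(u,s)=h\int\{G(v-\Delta_t(s)/h)-G(v)\}^2f(u+hv)\,dv,$$

and the integrand vanishes unless $|hv|\le Ah+|\Delta_t(s)|$. Also $g_t\ne0$ with conditional probability at most $Ch$, so that $(\mathrm E_{t-1}g_t)^2\le Ch\,\mathrm E_{t-1}g_t^2$. Therefore both $\mathrm E_{t-1}g_t^2$ and $\mathrm{Var}_{t-1}g_t$ differ from $hf(u)\Psi(\Delta_t(s)/h)$ by at most $h\,r_t(s)$, where

$$r_t(s)=\Psi(\Delta_t(s)/h)\{\omega(Ah+|\Delta_t(s)|)+Ch\},\qquad\sup_s\sum_tr_t(s)=o(\nu_n). \tag{4.6}$$

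To check the last relation, note that the terms with $|\Delta_t(s)|\le h^{1/4}$ contribute $o(1)W(s)$. By (4.1) there are at most $Ch^{-1/2}=o(\nu_n)$ other terms, and each is bounded.

Let $\mathbb S_n$ be an $\epsilon(1\wedge\sqrt n\,h)$-net of $\mathbb S$ with $n^{\kappa+o(1)}$ points. Suppose that $\|s-s'\|\le\epsilon(1\wedge\sqrt n\,h)$ and $|u-u'|\le\epsilon h$. By (4.1),

$$\sum_t\Psi\big(\{\Delta_t(s)-\Delta_t(s')\}/h\big)\le C\epsilon^2\nu_n.$$

Moreover, $g_t(u,s)-g_t(u',s)$ is $g_t(u,s)$ computed with the function $G-G(\cdot-(u'-u)/h)$, whose $H$-norm is at most $C\epsilon$. So Lemma 4.2, (4.2) and Minkowski's inequality give, with high probability and for all such pairs,

$$|T(u,s)-T(u',s')|\le C\epsilon\tau_n,\qquad|W(s)^{1/2}-W(s')^{1/2}|\le C\epsilon\nu_n^{1/2}. \tag{4.7}$$

It thus suffices to treat $s\in\mathbb S_n$. For the last assertion of the proposition, use the given set in place of $\mathbb S_n$.

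*Step 2. (Upper bound)* Being uniformly continuous and integrable, $f$ vanishes at infinity. Choose $U$ so that $f\le\epsilon^2$ outside $[-U,U]$. By (4.6) and Lemma 4.2, with high probability

$$\sup_{|u|>U,\,s\in\mathbb S}|T(u,s)|\le C\epsilon\tau_n. \tag{4.8}$$

Take an $\epsilon h$-net of $I\cap[-U,U]$. It has at most $n^{\gamma+o(1)}$ points. At each pair $(u,s)$ of net points apply Lemma 4.1 with

$$v=i\epsilon^2h\nu_n\quad(1\le i\le C/\epsilon^2),\qquad x=\{2v(\gamma+\kappa+\epsilon^2)\log n\}^{1/2}.$$

Since $x=o(v)$, each probability is at most $n^{-\gamma-\kappa-\epsilon^2+o(1)}$, and their sum tends to zero. By (4.6), one of these values of $v$ satisfies $\langle T(u,s)\rangle\le v\le hf_IW(s)+2\epsilon^2h\nu_n$. With (4.7) and (4.8), this proves the upper bound.

*Step 3. (Lower bound)* If $f_IW(s)\le\epsilon^2\nu_n$, then (4.6) and Lemma 4.2 give $|T(u,s)|\le C\epsilon\tau_n$ on $I$, which is enough. It remains to treat $f_IW(s)>\epsilon^2\nu_n$.

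Fix a nondegenerate compact subinterval of $I$ on which $f\ge(1-\epsilon/4)f_I$. In it take points $u_1,\dots,u_N$ spaced $3Ah$ apart, with $N=n^{\gamma+o(1)}$. For each $t$, at most one $k_t(u_j,s)$ and at most one $k_t(u_j,0)$ is nonzero. So Lemma 4.3 applies to $g_{tj}=\pm g_t(u_j,s)$ with $\eta=\epsilon$.

Apply it for every $s\in\mathbb S_n$ and every $v=\epsilon^2h\nu_n(1+\epsilon/4)^i$, $i\ge0$, that does not exceed a sufficiently large constant times $h\nu_n$. The number of choices is polynomial in $n$. Hence, with high probability, none of the events (4.4) occurs.

Given $s$, select $v$ among these values with

$$(1+\epsilon/4)hf_IW(s)\le v\le(1+\epsilon/4)^2hf_IW(s).$$

By (4.6), the first two inequalities in (4.4) hold for large $n$. Therefore the third fails, that is, $\max_j\{\pm T(u_j,s)\}>(1-6\epsilon)\sqrt{2v\log N}$. This is the lower bound. ∎

*Proof of Theorem 2.1.* The bound on $R_n$ in (i) is (4.3) with $G=K$.

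For the drift, the Hölder condition gives $|\bar f_n(u+d)-\bar f_n(u)|\le C|d|^\lambda$. Also

$$\bar f_n'(u)=-h^{-1}\int K'(v)\{f(u+hv)-f(u)\}\,dv,$$

so $\|\bar f_n'\|_\infty\le Ch^{\lambda-1}$. Since $\sum_t\hat\Delta_t^2=O_p(1)$, Jensen's inequality yields the stated bound on $D_n$. If $\lambda=1$, the same formula shows that $\bar f_n'$ is Lipschitz with constant $C/h$. Thus $\|D_n-\bar\Delta_n\bar f_n'\|_\infty\le C(nh)^{-1}\sum_t\hat\Delta_t^2$.

For (ii), truncation and mollification give smooth, compactly supported functions $G\ge0$ with $\|K-G\|_H$ arbitrarily small. The process $T_G$ is linear in $G$, and $W_G(s)^{1/2}$ is a seminorm in $G$. By (4.2) and (4.3), replacing $G$ by $K$ changes each expression in Proposition 4.1 by at most $C\|K-G\|_H\tau_n+o(\tau_n)$, with $C$ independent of $G$. Choose first $G$ and then $\epsilon$, put $s=\hat s$ and divide by $nh$. This gives (2.1), and (2.2) follows because $\log h^{-1}\sim\gamma\log n$.

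In (iii), the possible values of $\hat s$ in $\mathbb S$ form a nonrandom set of $n^{o(1)}$ points, so the last assertion of Proposition 4.1 applies. ∎

### 4.2 Proof of Theorem 2.2

Under (S) take $L^2>\mathrm E[M^2(\mathbf X_0)]$, so that with high probability the localization (4.1) changes nothing. Put

$$w_{nt}=\sup_{\|\vartheta-\theta\|\le l/\sqrt n}\|\dot m(\mathbf X_{t-1};\vartheta)-\dot m_t\|.$$

By the mean value theorem and dominated convergence, the original functions $\Delta_t$ satisfy

$$|\sqrt n\{\Delta_t(s)-\Delta_t(s')\}-\dot m_t(s-s')^\top|\le w_{nt}\|s-s'\|\quad(s,s'\in\mathbb S),\qquad\mathrm E[w_{n1}^2]\to0. \tag{4.9}$$

**Lemma 4.4.** *Assume (S) and (N), and fix $A,\epsilon>0$. Uniformly over $c\in\mathbb R$ and over $s,s'\in\mathbb S$ with $\|s-s'\|\ge n^{1/2+\epsilon}h$,*

$$\#\{t\le n:|\Delta_t(s)-\Delta_t(s')-c|\le Ah\}=o_p(n).$$

*Proof.* Choose $\delta_n\to0$ with $\mathrm P(w_{n1}>\delta_n)\to0$. Only $o_p(n)$ indices have $w_{nt}>\delta_n$. For every other index counted, (4.9) places $\dot m_t$ in a slab $\{y:|yz^\top-c'|\le\delta_n+An^{-\epsilon}\}$, where the unit vector $z$ and the number $c'$ do not depend on $t$.

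By the ergodic theorem, the empirical distribution of the $\dot m_t$ almost surely converges weakly to the law of $\dot m_1$. Fix such a sample path, and suppose that slabs of vanishing width have empirical mass at least $\eta>0$ along a subsequence. Tightness keeps $c'$ bounded, so we may assume that $(z,c')\to(z_0,c_0)$. For any $\delta,B>0$, the closed set $\{|yz_0^\top-c_0|\le\delta\}\cup\{\|y\|\ge B\}$ eventually contains these slabs. It therefore has mass at least $\eta$ under the limit law. Letting $\delta\to0$ and $B\to\infty$ contradicts (N). ∎

**Proposition 4.2.** *Assume (C3) with $\gamma>1/2$, (S) and (N). Let $G$ be as in Proposition 4.1, and let $\mathbb B\subset\mathbb S$ be a ball of positive radius. Let $\alpha,\beta\ge0$ satisfy $\alpha^2<\gamma$ and $\alpha^2+\beta^2<\gamma+\kappa$. Put $\ell=\sqrt{2\log n}$ and $d(u)=\|G\|_2\sqrt{nhf(u)}$. For every sufficiently small $\epsilon>0$, with high probability there are $u\in\mathbb R$ and $s\in\mathbb B$ such that $f(u)\ge(1-\epsilon)\|f\|_\infty$ and*

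$$|S_G(u,0)/d(u)+\alpha\ell|\le\epsilon\ell,\qquad|S_G(u,s)/d(u)-\beta\ell|\le\epsilon\ell.$$

*Proof.* Take $u_1,\dots,u_{N_1}$ spaced $3Ah$ apart in a fixed compact interval on which $f\ge(1-\epsilon)\|f\|_\infty$. Put $s_0=0$, and take $s_1,\dots,s_{N_2}\in\mathbb B$ so that $s_0,\dots,s_{N_2}$ are $n^{1/2+\epsilon}h$-separated. For $\epsilon<\gamma-1/2$ we can arrange that

$$N_1=n^{\gamma+o(1)},\qquad N_2=n^{\kappa-q\epsilon+o(1)}.$$

*Step 1. (Modification)* By Lemma 4.4 there is a nonrandom $\epsilon_n\to0$ with the following property. With high probability, for all $j\ne j'$ and all $c$, at most $\epsilon_nn$ indices satisfy $|\Delta_t(s_j)-\Delta_t(s_{j'})-c|\le2Ah$. Let $t^*$ be the first time at which one of the running counts exceeds $\epsilon_nn$. Then $\{t^*\le t\}\in\mathcal F_{t-1}$ and $\mathrm P(t^*\le n)\to0$.

For $t<t^*$ put $k_{tij}=k_t(u_i,s_j)$. For $t\ge t^*$ put $k_{tij}=G((e_{tij}-u_i)/h)$, where the $e_{tij}$ are new independent copies of $e_1$, added to the filtration at time $t$. Define

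$$\xi_{ij}=d(u_i)^{-1}\sum_t(k_{tij}-\mathrm E_{t-1}k_{tij}).$$

With high probability $\xi_{ij}=S_G(u_i,s_j)/d(u_i)$ for all $i,j$.

*Step 2. (Cumulants)* All remainders in this step have uniform nonrandom bounds. The increments of $\xi_{ij}$ are $O\{(nh)^{-1/2}\}=o(1/\ell)$. The argument for (4.6) gives $\langle\xi_{ij}\rangle=1+o(1)$.

Let $(i,j)\ne(i',j')$ and $t<t^*$. Then $\mathrm E_{t-1}[k_{tij}k_{ti'j'}]\le Ch$, and this expectation vanishes unless

$$|u_i-u_{i'}+\Delta_t(s_j)-\Delta_t(s_{j'})|\le2Ah. \tag{4.10}$$

This never happens if $j=j'$, and it happens at most $\epsilon_nn$ times otherwise. The products of the conditional means are $O(h^2)$, and the conditional covariances vanish for $t\ge t^*$. Hence the predictable covariation of $\xi_{ij}$ and $\xi_{i'j'}$ is $o(1)$.

For a linear combination $Y$ of the $\xi_{ij}$, let $\Lambda(Y)$ be the sum of the conditional log moment generating functions of its increments. Then $\mathrm E[e^{Y-\Lambda(Y)}]=1$. If $Y=\ell\sum_ac_a\xi_a$ involves at most four distinct variables with bounded coefficients, the preceding estimates give

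$$\Lambda(Y)=\Big\{\sum_ac_a^2+o(1)\Big\}\log n,\qquad\mathrm E[e^Y]=n^{\sum_ac_a^2+o(1)}. \tag{4.11}$$

For $j\ge1$ put $Y_{ij}=\ell(-\alpha\xi_{i0}+\beta\xi_{ij})$ and $\mathcal E_{ij}=e^{Y_{ij}-\Lambda(Y_{ij})}$. We need a finer estimate when $|u_i-u_{i'}|>n^{-1/8}$. Let $y_t$ and $y_t'$ be the uncentered increments of $Y_{ij}$ and $Y_{i'j'}$. They are $O(\ell/\sqrt{nh})$, and they are nonzero with conditional probability $O(h)$. By (4.1) and (4.10), the product $y_ty_t'$ vanishes identically for all but $Cn^{1/4}$ of the indices $t<t^*$. Therefore

$$\begin{aligned}\Lambda(Y_{ij}+Y_{i'j'})-\Lambda(Y_{ij})-\Lambda(Y_{i'j'})&=\sum_{t<t^*}\log\Big\{1+\frac{\mathrm{Cov}_{t-1}(e^{y_t},e^{y_t'})}{\mathrm E_{t-1}e^{y_t}\,\mathrm E_{t-1}e^{y_t'}}\Big\}\\&\le C\sum_{t<t^*}\big(\mathrm E_{t-1}|y_ty_t'|+\mathrm E_{t-1}|y_t|\,\mathrm E_{t-1}|y_t'|\big)\\&=O\{\ell^2(n^{-3/4}+h)\}=o(1).\end{aligned}$$

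For these pairs, then, $\mathrm E[\mathcal E_{ij}\mathcal E_{i'j'}]\le1+o(1)$.

*Step 3. (Two moments)* Let $A_{ij}=\{|\xi_{i0}+\alpha\ell|\le\epsilon\ell,\ |\xi_{ij}-\beta\ell|\le\epsilon\ell\}$ and

$$H=\frac1{N_1N_2}\sum_{i,j\ge1}\mathcal E_{ij}1_{A_{ij}}.$$

By (4.11),

$$\mathrm E[\mathcal E_{ij}1\{\xi_{ij}>(\beta+\epsilon)\ell\}]\le n^{-2\epsilon(\beta+\epsilon)}\,\mathrm E[\mathcal E_{ij}e^{\epsilon\ell\xi_{ij}}]=n^{-\epsilon^2+o(1)}.$$

The other three tails have the same bound. Thus $\mathrm E[H]\to1$.

The second moment is an average over pairs of indices, which fall into four classes.

1. The pairs with $|u_i-u_{i'}|>n^{-1/8}$ contribute at most $1+o(1)$, by Step 2.
2. The other pairs with $i\ne i'$ form a fraction $O(n^{-1/8})$ of all pairs. By (4.11), each has expectation at most $n^{o(1)}$.
3. The pairs with $i=i'$ and $j\ne j'$ form a fraction at most $1/N_1$. On $A_{ij}$, bound one of the two factors $e^{-\alpha\ell\xi_{i0}}$ by $n^{2\alpha(\alpha+\epsilon)}$. Then (4.11) bounds the expectation by $n^{\alpha^2+2\alpha\epsilon+o(1)}$.
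4. The diagonal forms a fraction $1/(N_1N_2)$. On $A_{ij}$ we have $\mathcal E_{ij}\le n^{\alpha^2+\beta^2+2\epsilon(\alpha+\beta)+o(1)}$, and $\mathrm E[\mathcal E_{ij}]=1$.

For small $\epsilon$, the assumptions on $\alpha$ and $\beta$ make the last three contributions tend to zero. Hence $\mathrm P(H>0)\ge(\mathrm E[H])^2/\mathrm E[H^2]\to1$, so with high probability some $A_{ij}$ occurs. ∎

*Proof of Theorem 2.2.* As in the proof of Theorem 2.1, it suffices to prove the bounds on $T_K$ for smooth, compactly supported $G\ge0$. Note that now $\nu_n=n$ for large $n$. Put $v_0=nh\|f\|_\infty\|G\|_2^2$ and $r=1\wedge\sqrt{\gamma/\kappa}$.

Since $G\ge0$, the predictable variation of $S_G(u,s)-rS_G(u,0)$ is at most $(1+r^2)v_0$. That of $S_G(u,0)$ is at most $v_0$. Apply Lemma 4.1 on the nets used in Step 2 of the proof of Proposition 4.1. With high probability, at all net points,

$$\begin{aligned}|T_G(u,s)|&\le|S_G(u,s)-rS_G(u,0)|+(1-r)|S_G(u,0)|\\&\le\big\{\sqrt{(1+r^2)(\gamma+\kappa)}+(1-r)\sqrt\gamma+C\epsilon\big\}\sqrt{2v_0\log n}.\end{aligned}$$

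The first two terms in the braces add up to $c^*$. By (4.7) and (4.8), the bound extends to $\mathbb R\times\mathbb S$. This proves (i), uniformly in $s\in\mathbb S$.

For (ii), recall that $Z\ne0$ a.s. Lemma 4.4 with $s'=0$, $c=0$ and $\epsilon<\gamma-1/2$ shows that, for each $A$, only $o_p(n)$ indices have $|\hat\Delta_t|\le Ah$. Since $\Psi_K(a)\to2\|K\|_2^2$ as $|a|\to\infty$, we get $V_n\xrightarrow p2\|K\|_2^2$. The lower bound now follows from (2.1). By Theorem 2.1(iii), it is attained when $\hat\theta$ is rounded to the lattice with $\delta_n=1/\log n$.

The supremum of $\alpha+\beta$ under the constraints of Proposition 4.2 equals $c^*$. Put $H_n(s)=\|T_K(\cdot,s)\|_\infty/(nha_n)$. That proposition and part (i) give $\sup_{s\in\mathbb B}H_n(s)\xrightarrow pc^*$ for every fixed ball $\mathbb B$.

For fixed $\delta>0$, every ball of radius $\delta$ centered in $\mathbb S$ contains one of finitely many fixed balls. Since $\hat s$ is tight, it follows that $\sup_{\|s-\hat s\|\le\delta}H_n(s)\xrightarrow pc^*$. By a diagonal argument, this remains true along some sequence $\delta=\delta_n\to0$. Let $\tilde s$ be the first point, in an enumeration of $\mathbb Q^q$, that lies in this ball and comes within $1/n$ of the supremum. It exists because $H_n$ is continuous. Then $\theta+\tilde s/\sqrt n$ is a measurable function of the sample, lies within $\delta_n/\sqrt n$ of $\hat\theta$, and attains $c^*$. ∎

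### 4.3 Proofs of Corollary 2.1 and the applications

*Proof of Corollary 2.1.* We have $\|\bar f_n'-f'\|_\infty\to0$, $\bar\Delta_n=O_p(n^{-1/2})$ and $(nh)^{-1}=o(\rho_n)$. So Theorem 2.1(i) gives

$$\|D_n-\bar\Delta_nf'\|_\infty=o_p(n^{-1/2}+\rho_n).$$

Partition $\mathbb R$ into finitely many nondegenerate intervals on each of which $f'$ and $\sqrt f$ vary by at most $\epsilon$. On such an interval $I$, (2.1) with both signs gives

$$\sup_{u\in I}|c+R_n(u)|=|c|+\sqrt\gamma\,\sigma_n(I)+o_p(\rho_n),$$

uniformly in $c\in\mathbb R$. Take $c=\bar\Delta_nf'(u_I)$ with $u_I\in I$, maximize over the intervals, and let $\epsilon\to0$. This proves (2.3).

Now assume (S). By (4.9) and the ergodic theorem,

$$\sqrt n\,\bar\Delta_n=\mu\hat s^\top+o_p(1),\qquad\sum_t\hat\Delta_t^2=\hat s\Sigma\hat s^\top+o_p(1).$$

The ratio $\Psi_K(a)/a^2$ is bounded, and it tends to $\|K'\|_2^2$ as $a\to0$. If $nh^2\to\infty$, the terms with $|\hat\Delta_t|>\epsilon h$ contribute to $\sum_t\hat\Delta_t^2$ at most

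$$\frac{l^2}n\sum_tM^2(\mathbf X_{t-1})1\{lM(\mathbf X_{t-1})>\epsilon\sqrt n\,h\}=o_p(1).$$

Hence

$$nh^2V_n=\|K'\|_2^2\,\hat s\Sigma\hat s^\top+o_p(1). \tag{4.12}$$

Substitution in (2.3) gives (a) and (b); when $0<c<\infty$, note that $\gamma=1/3$. ∎

*Proof of Proposition 2.1.* The function $\Psi_K$ is continuous and is positive away from $0$. Its behavior at $0$ and at infinity therefore gives $\Psi_K(a)\ge c(a^2\wedge1)$ for some $c>0$. Consequently

$$V_n\ge c\,\frac{\nu_n}n\cdot\frac1n\sum_t(n\hat\Delta_t^2\wedge1).$$

By (4.9) and the ergodic theorem, $n^{-1}\sum_t\{n\Delta_t^2(s)\wedge1\}$ converges in probability to $\mathrm E[(\dot m_1s^\top)^2\wedge1]$. The convergence is uniform on $\mathbb S$, because these functions are Lipschitz in $s$ with a constant that is $O_p(1)$. The limit is continuous, and it is positive when $s\Sigma s^\top>0$. So $nV_n/\nu_n$ is bounded away from $0$ in probability, and the first assertion follows from Theorem 2.1.

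Part (a) follows because $\|D_n\|_\infty=O_p(n^{-1/2})$. In (b), the function inside the norm equals $R_n+o_p(n^{-1/2}+\rho_n)$ uniformly. Finally, $\sqrt n\rho_n\to0$ if and only if $nh^3/\log n\to\infty$. ∎

*Proof of Proposition 2.2.* We have $\hat f_n-\bar f_n=(nh)^{-1}S_K(\cdot,\hat s)+D_n$. By Theorem 2.1(i), $\|D_n\|_\infty=O_p\{(nh)^{-1/2}\}$, which is negligible.

In Section 4.1, replace $g_t$ by $k_t$, $T_G$ by $S_G$, $W_G(s)$ by $n\|G\|_2^2$ and $\nu_n$ by $n$, keeping the same nets. The estimates (4.2), (4.3) and (4.6)–(4.8) remain valid, with the constant $\|G\|_2^2$ in place of $\Psi(\Delta_t(s)/h)$. In Step 3, at most one $k_t(u_j,s)$ is nonzero for each $t$. These are the only properties used in Proposition 4.1 and in the passage from $G$ to $K$. We obtain the two bounds on $L_n$, uniformly over $\mathbb S$, and $\kappa$ may be replaced by $0$ for lattice-valued estimators.

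For the last assertion, apply Proposition 4.2 with $\alpha=0$ and $\beta^2$ close to $\gamma+\kappa$. Then select the estimator as in the proof of Theorem 2.2, with $S_K$ in place of $T_K$. ∎
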